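# Quasi-equivalence of $\ell_0$-regularized and k-sparsity constrained least squares for all data: a matrix criterion and sharp bounds on its failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a real $M\times N$ matrix with $M<N$. Nikolova proved that least squares regularized with the $\ell_0$-norm and least squares constrained by k-sparsity are quasi-equivalent if and only if a data-dependent sequence is strictly decreasing. We give conditions on $A$ alone. For every full spark matrix and every $k\ge M/2$, we find the exact length of the longest jump that the sparsity of the regularized solution can make from level $k$. Quasi-equivalence for all data forces a full spark matrix to have exponentially many columns. The longest jump of the best full spark matrix has order $1+M/\log(eN/M)$. For Gaussian matrices we obtain the leading constant and locate the threshold for quasi-equivalence at $N=2^{M/2}$, up to a polynomial factor.

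**Keywords:** $\ell_0$-regularization; k-sparsity constraint; quasi-equivalence; regularization path; spark; random matrices.

## 1 Introduction

A sparse approximation of a nonzero vector $d\in\mathbb R^M$ by the columns of $A\in\mathbb R^{M\times N}$ is usually defined through the number $\|u\|_0$ of nonzero entries of $u\in\mathbb R^N$. One solves either

- the regularized problem, for $\beta>0$,
$$(\mathcal R_\beta)\qquad \min_u\ \|Au-d\|^2+\beta\|u\|_0, \tag{1.1}$$
- or the constrained problem, for an integer $k$,
$$(\mathcal C_k)\qquad \min_u\ \|Au-d\|^2\quad\text{subject to }\|u\|_0\le k. \tag{1.2}$$

Let $\theta_d(k)$ be the optimal value of $(\mathcal C_k)$ and let $L$ be its first zero. Put $\beta_k:=\theta_d(k)-\theta_d(k+1)$ and $\beta_{-1}:=\infty$. The problems are *quasi-equivalent* if, for every $k\le L$ and $\beta\in(\beta_k,\beta_{k-1})$, they have the same optimal set, these intervals being nonempty. Nikolova [11, Theorem 6] showed that this happens exactly when
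$$\beta_0>\beta_1>\dots>\beta_L. \tag{1.3}$$

Testing (1.3) requires the optimal values of all the problems $(\mathcal C_k)$, anew for each $d$. We ask which matrices guarantee (1.3), and how far from it the others can be.

### 1.1 Related work

**On the two optimal sets.** The journal version [12] of [11] describes the partial equivalence that remains when (1.3) fails. Soussen, Idier, Duan and Brie [13] identify the regularized solutions with the points on the convex envelope of $\theta_d$. Hocking and Vargovich [9] compute these points from the optimal values, and Essafri, Calatroni and Soubies [7] use the same description for nonquadratic losses. All these results concern fixed data. We know of no earlier criterion on $A$ for (1.3), nor of sharp bounds on the number of consecutive levels lost.

**On the tools.** The spark, and the uniqueness argument adapted in Lemma 4, come from Donoho and Elad [6]. Our constant $\mu_0$ is the classical quantity governing the convergence of greedy pursuit [10, 14]. Lemma 5 is a version for subspaces of a well-known type of estimate for single vectors [3]. The first moment bound in Theorem 4(ii) follows an idea used by Gamarnik and Zadik [8] for binary regression. The choice of signs in Theorem 4(iii) is in the spirit of Bang's lemma [1].

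### 1.2 Goals and contributions

Let $J(A)$ be the longest jump, over all data, made by the sparsity of the solution of $(\mathcal R_\beta)$ as $\beta$ varies. Condition (1.3) holds for all data if and only if $J(A)=1$.

- We define constants $\gamma_k$ depending only on $A$. For full spark $A$ and $k\ge M/2$, the longest jump from level $k$ *equals* $\lfloor1/\gamma_k\rfloor$ (Theorem 1). The upper half of (1.3) holds for all data *if and only if* a covering condition with angle $\pi/4$ holds (Theorem 2).
- Every matrix of spark $s$ has jumps of order at least $s/\log(eN/s)$ on an open set of data. If $N<2^{(s-3)/4}$, then (1.3) fails on an open set (Theorem 3).
- The minimum of $J(A)$ over full spark matrices has order $1+M/\log(eN/M)$, for all $M<N$ (Corollary 1).
- For Gaussian matrices with $N/M\to\infty$, one has $J(A)=\lfloor(1+o(1))/(1-(M/N)^{2/M})\rfloor$. When $\log N=o(M)$, all but $o(M)$ levels are lost on an open set of data (Theorem 4).

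The exact criterion does not extend to the lower half of the levels (Proposition 1). Section 6 states the gap that this leaves.

### 1.3 Outline of the paper

Section 2 collects elementary facts. The criterion is proved in section 3. Section 4 estimates the constants that appear in it and derives the bounds on $J(A)$. Section 5 contains an exact example.

### 1.4 Main notation and definitions

The norm $\|\cdot\|$ is Euclidean and $a_i$ is the $i$th column of $A$. For $S\subset\{1,\dots,N\}$, let $A_S$ be the corresponding submatrix, $V_S$ its range and $\Pi_S$ the orthogonal projector onto $V_S$. Set
$$E_d(S):=\|d-\Pi_Sd\|^2,\qquad \Omega_k:=\{S:\ \#S=k=\dim V_S\}.$$
The *spark* of $A$ is the least number of linearly dependent columns. H1 below is assumed throughout, and H2 only where stated.

**H1** $\operatorname{rank}(A)=M<N$.

**H2** $A$ has *full spark*: any $M$ columns are linearly independent.

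For $k\le M$, the value $\theta_d(k)$ is the minimum of $E_d(S)$ over $\#S=k$, and it is attained in $\Omega_k$. A *Gaussian matrix* has independent $\mathcal N(0,1/M)$ entries; it satisfies H2 almost surely. We write "w.h.p." for "with probability tending to one as $M\to\infty$", where $N$ depends on $M$.

## 2 Preliminary results

### 2.1 Jumps and skipped levels

Let $\widehat F_\beta$ and $\widehat C_k$ be the optimal sets of $(\mathcal R_\beta)$ and $(\mathcal C_k)$. Let $\mathcal K_d(\beta)\subset\{0,\dots,L\}$ be the set of minimizers of $k\mapsto\theta_d(k)+\beta k$. Then
$$\widehat F_\beta=\bigcup_{k\in\mathcal K_d(\beta)}\widehat C_k .$$
For $k\le L$, each element of $\widehat C_k$ has exactly $k$ nonzero entries [11, Theorem 1].

We say that $d$ has a *jump of length $m\ge1$ at $k$* if $\{k,k+m\}\subset\mathcal K_d(\beta)$ for some $\beta>0$. The number $J(A)$ is the largest such $m$ over all $d$ and $k$. A level $j$ is *skipped* if $(j,\theta_d(j))$ lies strictly above a chord joining two other points of the graph of $\theta_d$.

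**Lemma 1**

(i) *If $j$ is skipped, then $\widehat C_j\cap\widehat F_\beta=\emptyset$ for all $\beta>0$, and $j$ is skipped for all data near $d$.*

(ii) *If $m-1$ consecutive levels are skipped, then $d$ has a jump of length at least $m$.*

(iii) *Condition (1.3) holds if and only if $d$ has no jump of length at least $2$.*

**Proof.** The lower convex envelope of $\theta_d$ on $[0,L]$ has negative slopes, and $\mathcal K_d(\beta)$ is the set of levels where the supporting line of slope $-\beta$ touches the graph. A skipped level is less than $L$ and lies above the envelope. Also $\theta_d(j)$ is continuous in $d$. This gives (i). Consecutive skipped levels lie above a single edge of the envelope, which gives (ii). Finally, (1.3) says that $\theta_d$ is strictly convex on $\{0,\dots,L\}$, that is, every edge has length one. $\square$

### 2.2 Distance from a random direction to a subspace

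The following estimates are standard; see [4] for the first.

**Lemma 2** *Let $X$ be the squared distance from a uniform unit vector of $\mathbb R^r$ to a subspace of dimension $j$, where $1\le j<r$. For $0<\tau\le1$,*
$$\mathbb P(X\le\tau)\le(er/j)^{j/2}\,\tau^{(r-j)/2}. \tag{2.1}$$
*If $j=1$ and $\tau^{(r-1)/2}=e^{-\lambda}$, then*
$$\frac{e^{-\lambda}}{9\sqrt{1+\lambda}}\le\mathbb P(X\le\tau)\le e^{-\lambda}. \tag{2.2}$$

**Proof.** Write $X=W/(U+W)$ with independent $U\sim\chi^2_j$ and $W\sim\chi^2_{r-j}$. For $2t\tau=1-j/r$,
$$\mathbb P(X\le\tau)\le\mathbb E\,e^{t(\tau U-(1-\tau)W)}=(r/j)^{j/2}(j/r+2t)^{-(r-j)/2}.$$
Drop $j/r$ in the last factor and use $(1-j/r)^{-(r-j)}\le e^j$ to get (2.1).

For $j=1$, $X$ has the law $\mathrm{Beta}(\alpha,1/2)$ with $\alpha=(r-1)/2$. Hence $\mathbb P(X\le\tau)=I(\lambda)/I(0)$, where
$$I(\lambda):=\int_\lambda^\infty e^{-u}w(u)\,du,\qquad w(u):=\big(\alpha(1-e^{-u/\alpha})\big)^{-1/2}.$$
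Since $w$ decreases, $I(\lambda)\le e^{-\lambda}I(0)$. Since $u^{-1/2}\le w(u)\le u^{-1/2}+\alpha^{-1/2}$, we have $I(0)\le\sqrt\pi+\sqrt2<9/e$ and $I(\lambda)\ge e^{-\lambda-1}/\sqrt{1+\lambda}$. $\square$

## 3 The same optimal sets for all data

### 3.1 Critical constants of the matrix

For $0\le k\le M-1$, define
$$\boxed{\ \gamma_k:=\min_{S\in\Omega_k}\ \min_{y\perp V_S,\ \|y\|=1}\ \max_{H\supsetneq S}\ \frac{\|\Pi_Hy\|^2}{\#H-k}\ } \tag{3.1}$$
and define $\mu_k$ in the same way, with the maximum restricted to $\#H=k+1$.

The inequality $\mu_k>1/2$ is a covering condition. It says that, for every $S\in\Omega_k$, each line of $V_S^\perp$ makes an angle less than $\pi/4$ with the projection of some column onto $V_S^\perp$.

**Lemma 3** *Both $\gamma_k$ and $\mu_k$ are nondecreasing in $k$. Moreover,*
$$\max\{\mu_k,\,1/(M-k)\}\le\gamma_k\le\max\{\mu_k,\,1/2\}, \tag{3.2}$$
$$\theta_d(k+1)\le(1-\mu_k)\,\theta_d(k). \tag{3.3}$$

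**Proof.** Let $(S',y)$ attain $\gamma_{k+1}$, pick $i\in S'$ and set $S:=S'\setminus\{i\}$. For $H\supsetneq S$,
$$\|\Pi_Hy\|^2\le\|\Pi_{H\cup\{i\}}y\|^2\le\gamma_{k+1}(\#H-k).$$
So $\gamma_k\le\gamma_{k+1}$, and the same argument applies to $\mu_k$.

Completing $S$ to a basis $H$ gives $\gamma_k\ge1/(M-k)$. The terms of (3.1) with $\#H\ge k+2$ are at most $1/2$. This proves (3.2). For (3.3), apply the definition of $\mu_k$ to an optimal $S\in\Omega_k$ and its residual $d-\Pi_Sd$. $\square$

### 3.2 Particular data

The next lemma is the main construction. It produces data whose optimal values follow those of a prescribed residual and then drop to zero at a prescribed level.

**Lemma 4** *Let $s$ be the spark of $A$ and let $\Gamma$ index $s$ dependent columns. Let $k,m\ge1$ satisfy*
$$k+m<s\le2k+m .$$
*Let $S\subset\Gamma$ with $\#S=k$, and let $y\in V_\Gamma$ be a unit vector orthogonal to $V_S$. Put*
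$$f(j):=1-\max\{\|\Pi_Hy\|^2:\ H\supset S,\ \#H=k+j\}.$$
*Then there are data $d$, with $\theta_d(k-1)$ arbitrarily large, such that*
$$\theta_d(k+j)=f(j)\quad(0\le j<m),\qquad\theta_d(k+m)=0. \tag{3.4}$$
*If $f(j)\ge1-j/m$ for $0<j<m$, some data have a jump of length $m$ at $k$. If these inequalities are strict, the levels $k+1,\dots,k+m-1$ are skipped on a nonempty open set of data.*

**Proof.** Choose $I\subset S$ with $\#I=2k+m-s$ and set $T:=(\Gamma\setminus S)\cup I$. Then $\#T=k+m$. By minimality of $s$, there is a relation $\sum_{i\in\Gamma}z_ia_i=0$ with all $z_i\ne0$. Put
$$x_0:=\sum_{i\in S\setminus I}z_ia_i=-\sum_{i\in T}z_ia_i,\qquad W:=\mathbb Rx_0+V_I\subset V_S\cap V_T .$$
We claim that
$$\#H<k+m\ \text{ and }\ W\subset V_H\quad\Longrightarrow\quad S\subset H. \tag{3.5}$$
For $i\in I$, the set $H\cup\{i\}$ has fewer than $s$ elements, so $a_i\in V_H$ forces $i\in H$. Thus $I\subset H$ and
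$$\#(H\cup S)\le(k+m-1)+k-\#I=s-1 .$$
The columns indexed by $H\cup S$ are therefore independent, and $x_0\in V_H$ forces $S\setminus I\subset H$. This proves (3.5).

A real vector space is not a finite union of proper subspaces. So there is $x\in W$ lying in no $V_H$ with $\#H<k+m$ and $H\not\supset S$. Since $V_\Gamma=V_S+V_T$, there is $v\in V_T$ with $y-v\in V_S$. Take
$$d:=tx+v .$$
Then $d\in V_T$, so $\theta_d(k+m)=0$. Let $\#H<k+m$. If $H\not\supset S$, then $E_d(H)\to\infty$ as $t\to\infty$. If $H\supset S$, then $E_d(H)=1-\|\Pi_Hy\|^2$ for every $t$. Hence (3.4) holds for large $t$, and $\theta_d(k-1)\to\infty$.

If $f(j)\ge1-j/m$, both $k$ and $k+m$ belong to $\mathcal K_d(1/m)$ for large $t$. The last assertion follows from Lemma 1(i). $\square$

### 3.3 Necessary and sufficient conditions

**Theorem 1** *Let $0\le k\le M-1$ and $m\ge1$.*

(i) *If some data have a jump of length $m$ at $k$, then $m\gamma_k\le1$. In particular, $J(A)\le1/\gamma_0\le1/\mu_0$.*

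(ii) *Let H2 hold and $2k+m>M$. Then*
$$\boxed{\ \text{some data have a jump of length }m\text{ at }k\iff m\gamma_k\le1.\ }$$
*If $m\gamma_k<1$, the levels $k+1,\dots,k+m-1$ are skipped on a nonempty open set of data.*

*In particular, under H2 the longest jump at any $k\ge M/2$ has length $\lfloor1/\gamma_k\rfloor$.*

**Proof.** (i) Let $\{k,k+m\}\subset\mathcal K_d(\beta)$. Take $S\in\Omega_k$ optimal and put $z:=d-\Pi_Sd$. Then $\|z\|^2=\theta_d(k+m)+m\beta\ge m\beta$. For $H\supsetneq S$, optimality of $k$ gives
$$\|\Pi_Hz\|^2=E_d(S)-E_d(H)\le\beta(\#H-k).$$
Taking $y=z/\|z\|$ in (3.1) yields $\gamma_k\le1/m$. The bound on $J(A)$ follows from Lemma 3.

(ii) Let $m\gamma_k\le1$ and let $(S,y)$ attain $\gamma_k$. By (3.2), $k+m\le M$, and then $k\ge1$. By H2, $s=M+1$, and any set $\Gamma\supset S$ of $M+1$ indices is dependent and has $V_\Gamma=\mathbb R^M$. Lemma 4 applies, with $f(j)\ge1-j\gamma_k$. $\square$

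**Theorem 2** *Let H2 hold and $(M-1)/2\le k\le M-2$. The following are equivalent:*

(i) *$\beta_k>\beta_{k+1}>\dots>\beta_L$ for all data with $L>k$;*

(ii) *no data have a jump of length at least $2$ at a level $j\ge k$;*

(iii) *$\mu_k>1/2$.*

*Statement (iii) implies (i) and (ii) for every $k\ge0$, without H2. In particular, $\mu_0>1/2$ gives quasi-equivalence for all data.*

**Proof.** Assume (iii). By Lemma 3, $\gamma_j\ge\mu_j>1/2$ for $j\ge k$, so Theorem 1(i) gives (ii). For $k\le j<L$, (3.3) gives $\beta_j>\theta_d(j+1)\ge\beta_{j+1}$, which is (i).

If (iii) fails, then $\gamma_k\le1/2$ by (3.2). By Theorem 1(ii), there are $d$ and $\beta$ with $\{k,k+2\}\subset\mathcal K_d(\beta)$. Then $L\ge k+2$ and $\beta_k\le\beta\le\beta_{k+1}$, so (i) and (ii) fail. $\square$

### 3.4 The lower levels

For $m=2$, the range of $k$ in Theorem 1(ii) is optimal when $M$ is odd, and optimal up to one level when $M$ is even.

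**Proposition 1** *Let $2k+3\le M$. There is a matrix with $M$ rows, satisfying H2 and $\gamma_k=1/2$, for which $\beta_k>\beta_{k+1}$ whenever $L>k$.*

**Proof.** Let $(e_j)$ be the canonical basis. Take $a_j=e_j$ for $j\in S_0:=\{1,\dots,k\}$, and let $Z$ be the span of $e_{k+1},\dots,e_{M-1}$. Write vectors as $a=g+te_M+z$ with $g\in V_{S_0}$ and $z\in Z$. All other columns will lie in the closure of the open cone
$$U:=\{a:\ |t|<\|z\|,\ \|g\|<2\|z\|\}.$$
The pair $(S_0,e_M)$ then shows that $\mu_k\le1/2$. We arrange that every pair $(S,y)\ne(S_0,\pm e_M)$ in (3.1) admits a column $a$ with
$$\Phi(S,y,a):=2\langle y,a\rangle^2-\|a-\Pi_Sa\|^2>0. \tag{3.6}$$
This means that adding $a$ to $S$ captures more than half of $\|y\|^2$.

*Directions near $\pm e_M$.* For each vector $b=e_M\pm e_j$, $k<j<M$, include a column $g+e_M+z$ with $\|z\|=1$, within distance $\eta$ of $b$.

If $S\ne S_0$, then $S$ contains a column in $\overline U$, and such a column has $\|a\|^2\le6\|z\|^2$. So some $b$ satisfies $\Phi(S,e_M,b)=\|\Pi_Sb\|^2\ge1/(6M)$. Hence, for a small $\eta$ depending only on $M$, (3.6) holds whenever $y$ is within $\eta$ of $\pm e_M$.

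If $S=S_0$, write $\pm y=e_M\cos\alpha+z'\sin\alpha$ with $z'\in Z$ a unit vector and $\alpha>0$. One of the included columns has $\langle z,z'\rangle\ge1/(2\sqrt M)$. For $\eta$ small, it satisfies $|\langle y,a\rangle|>1$, which is (3.6).

*Other directions.* Write $y=w\cos\alpha+z\sin\alpha$ with unit vectors $w\perp Z$, $z\in Z$, and $0\le\alpha\le\pi/2$. If $y\ne\pm e_M$, then $cw+z$ belongs to $U$ and makes an angle less than $\pi/4$ with $y$, for a suitable $c$ near $1$. Indeed, take $c<1$ if $\alpha>0$, and $c>1$ if $\alpha=0$. By compactness, finitely many columns in $U$ give (3.6) for all $y$ at distance at least $\eta$ from $\pm e_M$. This persists under small perturbations.

Each column can be chosen outside any finite union of proper subspaces. For the first family this uses $\dim Z\ge2$. Choosing the columns successively, we make the augmented matrix $[A\ e_M]$ have full spark.

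Now $\mu_k=\gamma_k=1/2$. For $L>k$,
$$\beta_k-\beta_{k+1}=\big(\theta_d(k)-2\theta_d(k+1)\big)+\theta_d(k+2)$$
is a sum of two nonnegative terms. By (3.6), the first vanishes only if $d\in(V_{S_0}+\mathbb Re_M)\setminus V_{S_0}$. If the second also vanished, $e_M$ would lie in the span of at most $2k+2<M$ columns. This contradicts the full spark of $[A\ e_M]$. $\square$

## 4 On the size of the critical constants

### 4.1 Arbitrary matrices

**Lemma 5** *Let $B$ be an $r\times N$ matrix of rank $r$, with $2\le r<N$. Then*
$$1-\mu_0(B)\ge N^{-2/(r-1)}. \tag{4.1}$$
*For every $\varepsilon>0$ there is $K=K(\varepsilon)$ such that, if $r\ge K$,*
$$-\log\big(1-\gamma_0(B)\big)\le\frac2r\max\{K,\ (1+\varepsilon)\log(N/r)\}. \tag{4.2}$$

**Proof.** Every unit vector is within squared distance $1-\mu_0$ of one of at most $N$ lines. By (2.2), $N(1-\mu_0)^{(r-1)/2}\ge1$, which is (4.1). With (3.2), it follows that $0<\gamma:=\gamma_0(B)<1$.

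Write $1-\gamma=e^{-2\Lambda/r}$ and assume $\Lambda>K>3$. Put $n:=\lfloor1/\gamma\rfloor$. From $x/(1+x)\le1-e^{-x}\le x$ we get
$$r/(4\Lambda)\le n\le1+r/(2\Lambda),\qquad 2n/r\le3/K .$$

Fix a unit vector $y$. For any nonzero residual $z$, there is a nonempty support $Q$ with $\|\Pi_Qz\|^2\ge\gamma\,\#Q\,\|z\|^2$. Necessarily $\#Q\le n$, and adding $Q$ to the current support multiplies the squared error by at most $1-\gamma\#Q\le(1-\gamma)^{\#Q}$. Start from the empty support and repeat until the numbers $\#Q$ add up to at least $n$, or the residual vanishes. We obtain $j\in[n,2n)$ and $j$ columns whose span is within squared distance $(1-\gamma)^j$ of $y$.

Since $y$ is arbitrary, (2.1) and $\binom Nj\le(eN/j)^j$ give
$$1\le\sum_{j=n}^{2n-1}\binom Nj\Big(\frac{er}j\Big)^{j/2}(1-\gamma)^{j(r-j)/2}\le\sum_{j\ge1}\xi^j,\qquad \xi:=\frac Nr(4e\Lambda)^{3/2}e^{-\Lambda(1-3/K)} .$$
So $\xi\ge1/2$. For $K$ large this implies
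$$\log(N/r)\ge\Lambda(1-3/K)-\tfrac32\log(4e\Lambda)-\log2\ge\Lambda/(1+\varepsilon).\qquad\square$$

**Remark 1** Let $Y$ be an $r$-dimensional subspace orthogonal to $V_S$, and let $B$ be obtained by projecting the columns of $A$ onto $Y$. It has rank $r$. Projection does not increase distances. So for $y\in Y$ and $H\supset S$, the norm $\|\Pi_Hy\|$ is at most that of the projection of $y$ onto the range of $B_{H\setminus S}$. Taking $Y=V_S^\perp$ shows that (4.1) and (4.2) hold for $\mu_k(A)$ and $\gamma_k(A)$, with $r=M-k$.

**Theorem 3** *There is an absolute constant $c>0$ such that every matrix $A$ of spark $s$ has the following properties.*

(i) *If $N<2^{(s-3)/4}$, then quasi-equivalence fails on a nonempty open set of data.*

(ii) *On a nonempty open set of data, at least $\lfloor cs/\log(eN/s)\rfloor-1$ consecutive levels are skipped.*

**Proof.** Given $2\le m\le s-2$, put $k:=\lceil(s-m)/2\rceil$. Then $k+m<s\le2k+m$. Take $\Gamma$ and $S$ as in Lemma 4 and let $Y:=V_\Gamma\cap V_S^\perp$. Its dimension is
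$$r=s-1-k\ge(s-1)/2 .$$
Let $B$ be as in Remark 1.

(i) The assumption implies $s\ge4$, so we may take $m=2$. Since $N<2^{(r-1)/2}$, (4.1) gives $\mu_0(B)<1/2$. By Remark 1, some unit $y\in Y$ has $f(1)>1/2$. Apply Lemmas 4 and 1.

(ii) Take $m:=\lfloor cs/\log(eN/s)\rfloor$; we may assume $m\ge2$. Since $N\ge s$, we have $2\le m\le cs$. For $c$ small it follows that $m\le s-2$ and $r\ge s/3\ge K(1)$. By (4.2), again for $c$ small,
$$\gamma_0(B)\le\frac6s\max\{K(1),\,2\log(3N/s)\}<\frac1m .$$
By Remark 1, some unit $y\in Y$ has $f(j)>1-j/m$ for $0<j<m$. Apply Lemma 4. $\square$

### 4.2 Optimality of the bounds

From now on, $\ell:=\log(N/M)$ and $\lambda:=\ell-2\log\ell$.

**Lemma 6** *There is an absolute constant $\ell_0$ such that, if $\ell\ge\ell_0$, a Gaussian matrix satisfies*
$$1-\mu_k\le e^{-2\lambda/(M-k)}\qquad(0\le k\le M-1) \tag{4.3}$$
*with probability at least $1-e^{-M\ell}$.*

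**Proof.** We use the $\varepsilon$-net theorem [2, Appendix A2] for spherical caps in $\mathbb R^r$, a class of Vapnik–Chervonenkis dimension at most $r+1$. It states the following for $n$ independent uniform points, when $r+1\le v\le2n$ and $pn\ge8$. The probability that some cap of measure greater than $p$ contains none of the points is at most $2(2en/v)^v2^{-pn/2}$.

Since $\mu_{M-1}=1$, fix $S$ with $\#S=k\le M-2$ and put $r:=M-k$. Given $A_S$, the normalized projections of the other $n=N-k\ge N/2$ columns are independent and uniform on the sphere of $V_S^\perp$. Let $\tau:=e^{-2\lambda/(r-1)}$. By (2.2), each cap $\{a:\langle a,y\rangle\ge\sqrt{1-\tau}\}$ has measure at least
$$\frac{e^{-\lambda}}{18\sqrt{1+\lambda}}>p:=\frac{M\ell^{3/2}}{20N}.$$
If all these caps are hit for every $S$, then $1-\mu_k\le\tau$, which implies (4.3). Take $v=2M$. There are at most $(eN/M)^M$ sets $S$, so the probability of failure is at most
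$$2(eN/M)^{3M}\,2^{-M\ell^{3/2}/80}.$$
This is at most $e^{-M\ell}$ for $\ell_0$ large. $\square$

**Corollary 1** *All minima below are over $M\times N$ matrices satisfying H2, and $c_1,c_2,c_3$ are positive absolute constants.*

(i) *For all $M<N$,*
$$c_1\Big(1+\frac M{\log(eN/M)}\Big)\le\min_AJ(A)\le c_2\Big(1+\frac M{\log(eN/M)}\Big).$$

(ii) *Let $(M-1)/2\le k\le M-2$. No matrix satisfying H2 has the properties in Theorem 2 if $N\le2^{(M-k-1)/2}$. Some matrix satisfying H2 has them if $N\ge c_3M^32^{(M-k)/2}$.*

(iii) *Let $M\to\infty$, $N/M\to\infty$ and $M/2\le k\le\kappa M$, with $\kappa<1$ fixed. The minimum length of the longest jump at $k$ is*
$$\Big\lfloor\frac{1+o(1)}{1-(M/N)^{2/(M-k)}}\Big\rfloor .$$

**Proof.** (i) The lower bound follows from Theorem 3(ii) with $s=M+1$, Lemma 1(ii) and $J(A)\ge1$. For $\ell\ge\ell_0$, (4.3) and Theorem 1(i) give a matrix with $J(A)\le1+M/(2\lambda)$. For $\ell<\ell_0$, use $J(A)\le M$.

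(ii) In the first case, (4.1) and Remark 1 give $\mu_k\le1/2$. In the second case, $e^\lambda=N/(M\ell^2)>2^{(M-k)/2}$ for $c_3$ large, so (4.3) gives $\mu_k>1/2$. This computation is valid for every $k\ge0$.

(iii) By (4.2), Remark 1 and (4.3), the maximum of $-\log(1-\gamma_k)$ is $(1+o(1))\,2\ell/(M-k)$. By concavity, $1-e^{-(1+o(1))x}=(1+o(1))(1-e^{-x})$ uniformly in $x>0$. Apply Theorem 1. $\square$

### 4.3 Partial quasi-equivalence for Gaussian matrices

For Gaussian matrices, the lower levels can be treated as well.

**Theorem 4** *Let $A$ be Gaussian and fix $\varepsilon\in(0,1)$.*

(i) *If $N\ge c_3M^32^{M/2}$, then w.h.p. quasi-equivalence holds for all data. If $N=o(2^{M/2})$, then w.h.p. it fails on a nonempty open set.*

(ii) *If $N/M\to\infty$, then w.h.p.*
$$\lfloor(1-\varepsilon)D\rfloor\le J(A)\le(1+\varepsilon)D,\qquad D:=\frac1{1-(M/N)^{2/M}} .$$

(iii) *If $\log N=o(M)$, then w.h.p. at least $(1-\varepsilon)M$ levels are skipped on a nonempty open set of data.*

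**Proof.** (i) The first claim follows from the proof of Corollary 1(ii) with $k=0$, and Theorem 2.

For the second, let $d$ be a unit vector bisecting the obtuse angle between the lines $\mathbb Ra_1$ and $\mathbb Ra_2$. Then $\theta_d(2)=0$, and almost surely $E_d(\{i\})>1/2$ for $i=1,2$. The other columns are independent of $d$. By (2.2), $\theta_d(1)>1/2$ with probability at least $1-N2^{-(M-1)/2}$. Level $1$ is then skipped.

(ii) The upper bound follows from (4.3), Theorem 1(i) and $\lambda/\ell\to1$. For the lower bound, put $m:=\lfloor(1-\varepsilon)D\rfloor$. Passing to subsequences, we may assume that $m\ge2$ and that $D$ has a finite or infinite limit. Set
$$\rho:=1-1/D=(M/N)^{2/M},\qquad n:=\lceil2D\rceil,\qquad T:=\{1,\dots,n\},\qquad d:=\sum_{i\in T}a_i .$$
Since $2\le D\le1+M/(2\ell)$, we have $n=o(M)$ and $\rho^{-n}\le64$. The singular values of $A_T$ lie within $\sqrt{n/M}+t$ of $1$ with probability at least $1-2e^{-Mt^2/2}$ [5, Theorem II.13]. So they are $1+o(1)$ w.h.p.

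Let $h(j):=j\rho^j$. We claim that w.h.p., uniformly for $1\le j\le n$,
$$(1-o(1))\min\Big\{1,\frac{h(n)}{h(j)}\Big\}\le\frac{\theta_d(n-j)}j\le(1+o(1))\frac{h(n)}{h(j)}. \tag{4.4}$$

The right inequality follows from (3.3) and (4.3), which give
$$\theta_d(n-j)\le\|d\|^2\rho^{(n-j)\lambda/\ell}=(1+o(1))\,n\rho^{n-j}.$$

For the left inequality, let $\#H=n-j$ and $q:=\#(H\setminus T)$. Then $H$ omits $j+q$ elements of $T$, so $E_d(H\cap T)\ge(1-o(1))(j+q)$. Given $A_T$ and $q\ge1$, the ratio $E_d(H)/E_d(H\cap T)$ is distributed as $X$ in Lemma 2, for a $q$-dimensional subspace in dimension $M-\#(H\cap T)$. For fixed $\delta>0$, it is at most $e^{-\delta}\rho^q$ with probability at most
$$(eM/q)^{q/2}\,(e^{-\delta}\rho^q)^{(M-n)/2}.$$
For each $q$ there are at most $2^n(eN/q)^q$ sets $H$. Since $\rho^{M/2}=M/N$, the sum of these probabilities is at most
$$n2^n(eM/n)^{3n/2}\rho^{-n^2/2}e^{-\delta(M-n)/2}=e^{-\delta M/2+o(M)}.$$
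As $\delta$ is arbitrary, w.h.p.
$$\theta_d(n-j)\ge(1-o(1))\min_{0\le q\le n-j}(j+q)\rho^q .$$
The function of $q$ is log-concave, so its minimum is at an endpoint. This proves (4.4).

Let $j^*$ maximize $h$ on $\{1,\dots,n\}$. The ratios $h(n)/h(j^*)$ and $h(j)/h(j^*)$, for $j<m$, are eventually bounded by a constant less than $1$. If $D\to\infty$, this holds because $h(j)/D-(j/D)e^{-j/D}\to0$ uniformly and $te^{-t}$ has its unique maximum at $t=1$. If $D$ is bounded, it follows from
$$\frac{h(j)}{h(j-1)}=\frac{1-1/D}{1-1/j},$$
which exceeds $1$ by a fixed margin for $2\le j\le m$ and is below $1$ by a fixed margin for $j=n$.

Hence $j^*\ge m$, and (4.4) gives $\theta_d(n-j)/j>\theta_d(n-j^*)/j^*$ for $1\le j<m$. Since $\theta_d(n)=0$, these $m-1$ levels lie above the chord from $n-j^*$ to $n$. By Lemma 1(ii), $J(A)\ge m$.

(iii) Fix an integer $b\ge2$. The proof has two parts.

*One block.* Let $T:=\{1,\dots,b\}$. We show that w.h.p. some $v\in V_T$ satisfies
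$$\theta_v(j)>(1-j/b)\,\theta_v(0)\qquad(0<j<b). \tag{4.5}$$
Normalize the columns and write $G:=A_T^{\top}A_T=\mathrm{Id}+W/\sqrt M$. The entries of $W$ above the diagonal converge jointly in law to independent standard normal variables. Let $\sigma\in\{\pm1\}^b$ minimize $\sigma^\top W\sigma$. For $\emptyset\ne H\subsetneq T$, put
$$w(H):=\sum_{i\in H,\ j\in T\setminus H}\sigma_i\sigma_jW_{ij}.$$
Flipping the signs in $H$ changes $\sigma^\top W\sigma$ by $-4w(H)$, so $w(H)\le0$. For each fixed $\sigma$ and $H$, this sum has a continuous limit law. Hence w.h.p. $w(H)\le-M^{-1/4}$ for all such $H$.

Take $v:=A_TG^{-1/2}\sigma$, so that $\|v\|^2=b$. A first order expansion gives, w.h.p.,
$$\|\Pi_Hv\|^2=(G^{1/2}\sigma)_H^\top(G_{HH})^{-1}(G^{1/2}\sigma)_H=\#H+\frac{w(H)}{\sqrt M}+O_{\mathbb P}(1/M)<\#H .$$
By (2.2) and $\log N=o(M)$, the largest absolute inner product between distinct columns tends to zero in probability. So, uniformly over $H\not\subset T$ with $\#H<b$,
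$$\|\Pi_Hv\|^2=\#(H\cap T)+o(1)<\#H .$$
This proves (4.5).

*Many blocks.* Take disjoint index sets $T_1,\dots,T_p$ of size $b$, where $p:=\lfloor(1-1/b)M/b\rfloor$. Put $S_i:=T_1\cup\dots\cup T_{i-1}$. Given $A_{S_i}$, projecting the other original columns onto $V_{S_i}^\perp$ gives a multiple of a Gaussian matrix with at least $M/b$ rows. Call $i$ *good* if the projection of some $v_i\in V_{T_i}$ satisfies (4.5) for this matrix. Each $i$ is good with probability $1-o(1)$, uniformly in $i$. By Markov's inequality, w.h.p. $(1-o(1))p$ indices are good.

For the other indices, pick any $v_i\in V_{T_i}$. By H2, a small perturbation within $V_{T_i}$ ensures that $v_i\notin V_H$ whenever $\#H<M$ and $T_i\not\subset H$. It preserves (4.5). Set
$$d:=\sum_{i=1}^pt^{-i}v_i,\qquad t\to\infty .$$
Let $\#H<M$. If $H\supset S_i$, then $t^{2i}E_d(H)\to E_{v_i}(H)$. Otherwise, let $i'<i$ be the first index with $T_{i'}\not\subset H$. Then $t^{2i'}E_d(H)\to E_{v_{i'}}(H)>0$, so $t^{2i}E_d(H)\to\infty$.

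Thus, for $0\le j\le b$, the number $t^{2i}\theta_d(\#S_i+j)$ converges to the $j$th optimal value of the $i$th projected problem. For large $t$, each good block contributes $b-1$ skipped levels. The total is at least $(1-o(1))(1-1/b)^2M$. Choose $b>2/\varepsilon$ and apply Lemma 1(i). $\square$

**Remark 2** The assumption in (iii) cannot be weakened. If $\log N$ is at least a fixed multiple of $M$, then $J(A)$ is bounded w.h.p. by (ii). For every $d$, at most $(1-1/J(A))M$ levels are then skipped.

## 5 An exact numerical test

Let $A=[\,\mathrm{Id}_5\ \ \mathbf 1\,]$, where $\mathbf 1$ is the all-ones vector. It satisfies H2 with $s=6$. In Lemma 4, take $k=m=2$, $S=\{1,2\}$ and $T=\{3,4,5,6\}$. The relevant vector is
$$x=a_1+a_2=a_6-a_3-a_4-a_5 .$$
For a support without the last column, the error is the sum of squares of the unselected entries of $d$. With the last column, these entries are centered first. This gives the following values.

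| data | $\theta_d(0)$ | $\theta_d(1)$ | $\theta_d(2)$ | $\theta_d(3)$ | $\theta_d(4)$ | $\theta_d(5)$ |
|---|---|---|---|---|---|---|
| $(40,30,7,4,-6)^\top$ | 2601 | 1001 | 101 | 52 | 4.5 | 0 |
| $(30,30,7,4,-6)^\top$ | 1901 | 1001 | 101 | 52 | 0 | 0 |

Both vectors have the same residual with respect to $S$. For the first, the critical parameters are $1600>900>49>47.5>4.5>0$, so quasi-equivalence holds. For the second, the component in $V_S$ is $30x$, and $\theta_d(4)$ drops to zero as in (3.4). Since $52>101/2$, level $3$ is skipped for these and all nearby data.

## 6 Conclusions and future work

For full spark matrices, the upper half of Nikolova's condition holds for all data exactly when $A$ satisfies a covering condition. The constants $\gamma_k$ give the exact length of the longest jumps at those levels. Unless $N$ is exponential in $M$, long runs of constrained problems are inaccessible to $\ell_0$-regularization on open sets of data. Gaussian matrices minimize the longest jump up to a constant factor.

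Two questions remain open. First, the least $N$ for which some full spark matrix gives quasi-equivalence for all data lies between $2^{(M-2)/4}$ and $\lceil c_3M^32^{M/2}\rceil$. We have determined the exponent for Gaussian matrices and for each upper level, but not for this extremal problem. Second, our lower bounds concern suitably chosen open sets of data. They do not give the number of levels skipped for a typical $d$.
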